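\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\pack}{\mathsf{pack}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1:}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Instrument Simulation with Quantum Side Information: A One-Shot Inner Bound and the Capacity Region for Efficient Feedback Instruments on Full-Rank States}
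\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state $\rho^{A_1\cdots A_LC}$ is shared by $L$ transmitters (Txs) and a receiver (Rx). Tx $i$ sends bits to the Rx at rate $R_i$ and shares independent randomness with it at rate $C_i$. The parties must simulate an instrument on $A_1\cdots A_L$ and deliver its outcome to the Rx. We prove a one-shot inner bound for every $L$ and every separable instrument. For $L=2$ it lowers each constraint in the one-shot theorem of Bernard and Padakandla, at first order, by at least the mutual information of the two local outcomes. For simulation error $\eta$ it needs smoothing of order $\eta^2$ in place of $\eta^6$.

Our main result is a matching converse under three assumptions: the target is a product of instruments with one Kraus operator per outcome, each outcome $W_i$ is kept by Tx $i$ and reproduced by the Rx, and $\rho$ has full rank or satisfies a weaker visibility condition. The state may be entangled. The capacity region is then given by
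$\sum_{i\in S}(R_i+\min\{C_i,h_i\})\ge H(W_S|W_{S^c}C)$ for all sets $S$ of Txs, where $h_i$ is the entropy produced by the $i$th instrument. Outside this region the error tends to its maximum exponentially fast. Examples show that none of the three assumptions can simply be dropped.
\end{abstract}

\section{Introduction}
Winter's measurement compression theorem \cite{Winter} determines how much communication and shared randomness are needed to reproduce the outcome of a quantum measurement at a distant location. We study the network version of this question. Transmitters Alice$_1,\dots,$Alice$_L$ hold the parts $A_1,\dots,A_L$ of a joint state, and the receiver Charlie holds quantum side information (QSI) $C$. They must reproduce the outcome of an instrument together with its post-measurement state. Bernard and Padakandla \cite{BP} formulated this problem for $L=2$ and gave a one-shot inner bound. We enlarge that bound and extend it to all $L$ (Theorem~\ref{thm:oneshot}). We then prove that the enlarged bound is asymptotically optimal for products of efficient feedback instruments on locally visible states, a class of states that includes all those of full rank (Theorem~\ref{thm:capacity}).

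We first review earlier work. For a single Tx, Wilde, Hayden, Buscemi and Hsieh \cite{WHBH} introduced QSI, and Leditzky, Wilde and Datta \cite{LWD} proved a strong converse for the communication rate. One-shot protocols appear in \cite{AJW,CPS}. For two Txs, Atif, Heidari and Pradhan \cite{AHP} obtained an asymptotic inner bound without QSI, and Atif and Pradhan \cite{AP} enlarged it using algebraic codes. One-shot inner bounds for two Txs, with and without QSI, are given by Padakandla \cite{Pad} and by Bernard and Padakandla \cite{BP,BP2}. The most recent of these works \cite{BP2} lists matching inner and outer bounds for the distributed problem as open. The closest converse we know is due to Nema, Sreekumar and Berta \cite{NSB}. It treats feedback simulation for product input states, with unlimited shared randomness and no QSI.

Entanglement between the Txs makes a converse difficult. In the protocols above, Alice$_i$ pays for the information that her outcome carries about the whole purification of $A_i$. That purification includes the \emph{unmeasured} systems of the other Txs. The simulation criterion inspects only the final state, in which those systems have already been measured. A converse must therefore charge Alice$_i$ for correlations that are never tested. We show that, under our assumptions, the reference system alone forces her encoder to create them.

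We close with remarks on tools and novelty. The inner bound follows the covering, binning and proxy-state scheme of \cite{Pad,BP}. It uses the telescoping argument of Colomer and Winter \cite{CW}, Cheng, Gao and Berta \cite{CGB}, and Sen \cite{SenCov}. Simultaneous decoding for any number of senders is due to Sen \cite{SenJT}, and Wilde \cite{Wilde} gives a version for fixed ensembles with arbitrary priors. Appendix~\ref{app:covpack} proves the form we need. The asymptotic saving from correlated outcomes already appears in \cite{AHP}, and we claim no priority for the first-order inner bound at $L=2$.

The main new contribution is the converse. We expand each encoder Kraus operator around the ideal one, and show that terms deviating in more than a small fraction of positions fail a test that the target passes. The remaining terms behave like Slepian--Wolf codes. Expansions with few deviating positions go back to Renner \cite{Renner}, and Beigi and Tomamichel \cite{BT} use low-degree approximations for other strong converses. Informational completeness also plays a role in Kuroiwa's strong converse for blind compression \cite{Kuroiwa}. Our last step is a standard R\'enyi-divergence argument, in the spirit of \cite{LWD}. The capacity region for general separable instruments remains open.

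\section{Preliminaries and Problem Statements}
\subsection{Notations}
Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are to base two. We write $[L]=\{1,\dots,L\}$ and $h_{\rm b}$ for the binary entropy. An underline collects all $L$ components, as in $\ul A=A_1\cdots A_L$. A subscript $S\subseteq[L]$ selects components, and $S^c=[L]\setminus S$. Bold letters denote $n$-letter objects. Identity operators and maps are often omitted. We use the same symbol for a vector and its rank-one operator, and superscripts denote marginals.

For states $\tau,\tau'$ and $\epsilon\in(0,1)$, let
\begin{align*}
D_H^\epsilon(\tau\|\tau')&=-\log\min\{\Tr Q\tau':0\le Q\le I,\ \Tr Q\tau\ge1-\epsilon\},\\
D_2^\epsilon(\tau\|\tau')&=\min_{\hat\tau}\,2\log\|\tau'^{-1/4}\hat\tau\tau'^{-1/4}\|_2 .
\end{align*}
The last minimum is over subnormalized $\hat\tau\ge0$ supported in the support of $\tau'$ with $\|\hat\tau-\tau\|_1\le\epsilon$. The standard facts (F1)--(F5) used below are stated in Appendix~\ref{app:facts}.

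\subsection{Instrument Simulation: Objects and Problem Statements}
An \emph{instrument} is a family $\{\cJ_y\}$ of completely positive maps whose sum preserves the trace. We identify it with the channel $\sum_y\cJ_y\otimes\proj y$. An instrument from $\ul A$ to $\ul B$ is \emph{separable} if
\begin{equation}\label{eq:sep}
\cJ_y=\sum_{\ul w}p(y|\ul w)\,\cI^{(1)}_{w_1}\otimes\cdots\otimes\cI^{(L)}_{w_L}
\end{equation}
for instruments $\cI^{(i)}$ from $A_i$ to $B_i$ and a stochastic matrix $p(y|\ul w)$.

Fix a purification $\varphi^{X\ul AC}$ of $\rho=\rho^{\ul AC}$. No party has access to $X$. Put
\[
\rho_i=\rho^{A_i},\qquad F_i=XCA_{[L]\setminus\{i\}},\qquad Z=X\ul BCY .
\]
Thus $F_i$ purifies $A_i$. The \emph{target state} is $\cT=\cJ(\varphi)$, a state on $Z$.

\begin{definition}
In a $(\ul K,\ul M)$ protocol, Alice$_i$ and Charlie share a uniform $k_i\in[K_i]$. The $k_i$ are independent of each other and of the state. Given $k_i$, Alice$_i$ applies an instrument from $A_i$ to $B_i$ and sends its outcome $m_i\in[M_i]$. Given $(\ul k,\ul m)$, Charlie applies an arbitrary instrument from $C$ to $C$ with outcome $Y$. If $\widetilde\cT$ is the resulting state on $Z$, the \emph{error} is $\|\widetilde\cT-\cT\|_1\in[0,2]$. The protocol has \emph{cost} $(\ul R,\ul C)$ if $\log M_i\le R_i$ and $\log K_i\le C_i$ for all $i$.

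The \emph{capacity region} is the closure of the set of $(\ul R,\ul C)\in\mathbb R_{\ge0}^{2L}$ for which there are protocols for $\cJ^{\otimes n}$ and $\rho^{\otimes n}$ with cost $(n\ul R,n\ul C)$ and error tending to zero.
\end{definition}
For $L=2$ this is the model of \cite{BP}.

\section{Multi-Party Quantum Instrument Simulation}
All our bounds are expressed through the following states.

\begin{definition}
A \emph{test channel} for $(\cJ,\rho)$ consists of instruments $\cI^{(i)}$ from $A_i$ to $B_i$ with outcomes $W_i$, and instruments $\mathcal P_{\ul w}$ from $C$ to $C$ with outcome $Y$, such that the operators
\[
\sigma_{\ul w}=\Big(\bigotimes_i\cI^{(i)}_{w_i}\Big)(\varphi),\qquad
\omega_{\ul w}=\mathcal P_{\ul w}(\sigma_{\ul w})
\]
satisfy $\sum_{\ul w}\omega_{\ul w}=\cT$. Its associated states are
\[
\sigma=\sum_{\ul w}\proj{\ul w}\otimes\sigma_{\ul w},\qquad
\omega=\sum_{\ul w}\proj{\ul w}\otimes\omega_{\ul w},\qquad
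\sigma_i=\cI^{(i)}(\varphi).
\]
We let $p_i$ be the law of $W_i$ and omit outcomes with $p_i(w)=0$. We also put
\[
\pi^{W_S}=\bigotimes_{i\in S}\sigma^{W_i},\qquad h_i=H(W_i|F_i)_{\sigma_i}.
\]
\end{definition}
Each decomposition \eqref{eq:sep} gives a test channel, in which $\mathcal P_{\ul w}$ leaves $C$ untouched and samples $Y$ from $p(\cdot|\ul w)$.

\subsection{Instrument Simulation with IID Codes: One-Shot Regime}
\begin{definition}
For a test channel, $i\in[L]$ and nonempty $S\subseteq[L]$, define
\begin{align*}
\enc_i^\epsilon&=D_2^\epsilon(\sigma_i^{W_iF_i}\|\sigma^{W_i}\otimes\varphi^{F_i}),\\
\cov_S^\epsilon&=D_2^\epsilon(\omega^{W_SZ}\|\pi^{W_S}\otimes\omega^Z),\\
\pack_S^\epsilon&=D_H^\epsilon(\sigma^{\ul WC}\|\pi^{W_S}\otimes\sigma^{W_{S^c}C}).
\end{align*}
The same symbols without $\epsilon$ denote the corresponding relative entropies, with $\cov_\emptyset=\pack_\emptyset=0$.
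\end{definition}

\begin{theorem}\label{thm:oneshot}
Fix a test channel for $(\cJ,\rho)$. Let $\eta\in(0,2)$ and $\epsilon=9^{-L-2}\eta^2$. Suppose that positive integers $K_i,M_i,N_i$ satisfy
\begin{align}
\log(M_iN_i)&\ge\enc_i^\epsilon+2\log\tfrac1\epsilon&&(i\in[L]),\label{eq:enc}\\
\sum_{i\in S}\log(K_iM_iN_i)&\ge\cov_S^\epsilon+2\log\tfrac1\epsilon&&(\emptyset\ne S\subseteq[L]),\label{eq:cov}\\
\sum_{i\in S}\log N_i&\le\pack_S^\epsilon-\log\tfrac1\epsilon&&(\emptyset\ne S\subseteq\{i:N_i>1\}).\label{eq:pack}
\end{align}
Then there is a $(\ul K,\ul M)$ protocol with error at most $\eta$.
\end{theorem}

\begin{proof}
Draw all codewords $w_i(k,m,b)$, $(k,m,b)\in[K_i]\times[M_i]\times[N_i]$, independently with law $p_i$. The bin index $b$ will not be sent.

\step{The encoder instruments}
Define the completely positive proxy maps
\[
\widehat\cE^{(i)}_k=\frac1{M_iN_i}\sum_{m,b}\frac{\cI^{(i)}_{w_i(k,m,b)}}{p_i(w_i(k,m,b))}\otimes\proj{m,b}.
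\]
They need not preserve the trace, but $\widehat\cE^{(i)}_k(\varphi)$ has unit trace. By \eqref{eq:enc} and the one-party case of Lemma~\ref{lem:cover}, its marginal on $F_i$ is within $3\epsilon$ of $\varphi^{F_i}$ in expected trace norm. Since $A_i$ purifies $F_i$, (F1) gives a channel $\cE^{(i)}_k$ on $A_i$, depending only on the $i$th codebook, with
\begin{equation}\label{eq:uhl}
\E\|(\cE^{(i)}_k-\widehat\cE^{(i)}_k)(\varphi)\|_1\le2\sqrt{3\epsilon}.
\end{equation}
Dephasing $(m,b)$ preserves this bound, so we may take these registers to be classical. Alice$_i$ applies $\cE^{(i)}_{k_i}$, sends $m$ and discards $b$.

\step{The decoder}
For each $S$ in \eqref{eq:pack}, choose an optimal test $Q^S=\sum_{\ul w}\proj{\ul w}\otimes Q^S_{\ul w}$ for $\pack_S^\epsilon$. For the other nonempty $S$, put $Q^S=I$. Given $(\ul k,\ul m)$, apply Lemma~\ref{lem:pack} to the operators and tests
\[
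\tau_{\ul b}=\frac{\sigma_{\ul w}}{\prod_iK_iM_iN_i\,p_i(w_i)},\qquad
Q^S_{\ul b}=Q^S_{\ul w},\qquad\text{where }\ul w=\ul w(\ul k,\ul m,\ul b).
\]
Charlie applies the resulting isometry and measures its index register. On obtaining $\ul b'$ he applies $\mathcal P_{\ul w(\ul k,\ul m,\ul b')}$.

\step{Analysis}
Let $\cT_2$ be the output operator when every encoder is replaced by its proxy. Let $\cT_1$ be the output when, in addition, Charlie skips his measurement and uses the true $\ul b$.

\emph{(i) Covering.} The operator $\cT_1$ is the average of $\omega_{\ul w}/\prod_ip_i(w_i)$ over all codeword tuples. Lemma~\ref{lem:cover} and \eqref{eq:cov} give $\E\|\cT-\cT_1\|_1\le(3^L+2^L)\epsilon$.

\emph{(ii) Packing.} Let $\mathsf e_S,\mathsf f_S$ be the quantities in Lemma~\ref{lem:pack}; they depend on $(\ul k,\ul m)$. Independence of the codewords gives
\begin{gather*}
\E\sum_{\ul k,\ul m,\ul b}\Tr\tau_{\ul b}=1,\qquad
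\E\sum_{\ul k,\ul m}\mathsf e_S=\Tr(I-Q^S)\sigma^{\ul WC}\le\epsilon,\\
\E\sum_{\ul k,\ul m}\mathsf f_S=\prod_{i\in S}(N_i-1)\,\Tr Q^S(\pi^{W_S}\otimes\sigma^{W_{S^c}C})\le\epsilon .
\end{gather*}
Sum the bound of the lemma over $(\ul k,\ul m)$ and apply Cauchy--Schwarz. This yields
\[
\E\|\cT_1-\cT_2\|_1\le2\sum_{S\ne\emptyset}(2^{|S|+1}+1)\sqrt\epsilon\le(4\cdot3^L+2\cdot2^L)\sqrt\epsilon .
\]

\emph{(iii) Removing the proxies.} Fix $\ul k$ and write
\[
\bigotimes_i\cE^{(i)}-\bigotimes_i\widehat\cE^{(i)}
=\sum_i\Big(\bigotimes_{l<i}\widehat\cE^{(l)}\Big)\otimes(\cE^{(i)}-\widehat\cE^{(i)})\otimes\Big(\bigotimes_{l>i}\cE^{(l)}\Big).
\]
The map $\mathcal M=\bigotimes_{l<i}\widehat\cE^{(l)}$ is completely positive, and its mean does not increase the trace. Hence $\E\|\mathcal M(O)\|_1\le\E\Tr\mathcal M(|O|)\le\|O\|_1$ for every fixed Hermitian $O$. Condition on the codebooks $l\ge i$ and use \eqref{eq:uhl}. Since the decoder is a channel, we obtain $\E\|\cT_2-\widetilde\cT\|_1\le2L\sqrt{3\epsilon}$.

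The three bounds add up to at most $(5\cdot3^L+3\cdot2^L+2\sqrt3L)\sqrt\epsilon\le3^{L+2}\sqrt\epsilon=\eta$. Some choice of codebooks therefore has error at most $\eta$.
\end{proof}

The protocol of \cite[Theorem 1]{BP} uses the same encoding and covering quantities for $L=2$. Its packing quantities are conditioned on a variable $U$, generated from $(W_1,W_2)$, given which $W_1$ and $W_2$ are independent:
\[
I_H^\epsilon(W_S:W_{S^c}C|U)=D_H^\epsilon\Big(\sigma^{U\ul WC}\Big\|\sum_up(u)\proj u\otimes\sigma_u^{W_S}\otimes\sigma_u^{W_{S^c}C}\Big),
\]
where $\sigma_u$ is the state conditioned on $U=u$.

\begin{proposition}\label{prop:compare}
For $L=2$, every such $U$, every nonempty $S$ and $\epsilon<1/6$,
\begin{align*}
\pack_S&\ge I(W_S;W_{S^c}C|U)+I(W_1;W_2),\\
\pack_S^{6\epsilon}&\ge I_H^\epsilon(W_S:W_{S^c}C|U)-2\log\tfrac1\epsilon .
\end{align*}
\end{proposition}
\begin{proof}
The Markov chains $W_1-U-W_2$ and $U-\ul W-C$ give
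\[
I(W_S;W_{S^c}C|U)=I(W_S;C|W_{S^c}U)\le I(W_S;C|W_{S^c})=\pack_S-I(W_1;W_2).
\]
For the second bound, let $\{Q_{u,\ul w}\}$ be an optimal conditional test, with type-II error $\beta$. Let $P=P_{u,w_{S^c}}$ project onto the eigenvalues at most $\beta/\epsilon$ of $\sum_{w_S}p(w_S|u)Q_{u,\ul w}$. By Markov's inequality, $P$ fails on $\sigma$ with probability at most $\epsilon$. Put
\[
Q'_{\ul w}=\mathbf 1\{p(\ul w)\ge\epsilon\,p_1(w_1)p_2(w_2)\}\sum_up(u|\ul w)\,PQ_{u,\ul w}P .
\]
The indicator fails with probability at most $\epsilon$, and $I-PQP\le3(I-P)+2(I-Q)$. So $Q'$ has type-I error at most $6\epsilon$. Against $\pi^{W_S}\otimes\sigma^{W_{S^c}C}$, bound $p_1p_2$ by $p(\ul w)/\epsilon$ and sum over $w_S$ first. The type-II error is at most $\beta/\epsilon^2$.
\end{proof}

Thus, at first order, every rate constraint of \cite[Theorem 1]{BP} is lowered by at least $I(W_1;W_2)$. That theorem takes smoothing of order $\eta^6$. For small $\eta$, the second inequality shows that our binning constraints are no worse than those in its proof, up to an absolute constant. Our thresholds \eqref{eq:enc} and \eqref{eq:cov} are lower by at least $8\log(1/\eta)-O(1)$ bits.

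\begin{corollary}\label{cor:iid}
Fix a test channel. The capacity region contains every nonnegative $(\ul R,\ul C)$ such that, for all $T\subseteq S\subseteq[L]$,
\begin{equation}\label{eq:iid}
\sum_{i\in S}R_i+\sum_{i\in T}C_i\ge H(W_S|W_{S^c}C)_\sigma-H(W_T|Z)_\omega-\sum_{i\in S\setminus T}h_i .
\end{equation}
\end{corollary}
\begin{proof}
We have $\enc_i=H(W_i)-h_i$ and
\[
\cov_S=\sum_{i\in S}H(W_i)-H(W_S|Z)_\omega,\qquad
\pack_S=\sum_{i\in S}H(W_i)-H(W_S|W_{S^c}C)_\sigma .
\]
By strong subadditivity, $\cov$ is supermodular, and $\pack$ is submodular and nondecreasing. Define
\[
g(S)=\max_{T\subseteq S'\subseteq S}\Big[\cov_T-\sum_{i\in T}C_i+\sum_{i\in S'\setminus T}\enc_i-\sum_{i\in S'}R_i\Big]\ge0 .
\]
Taking unions and intersections of maximizers shows that $g$ is supermodular. By \eqref{eq:iid} and monotonicity, $g(S)\le\pack_S$. Then (F5) gives numbers $\beta_i$ with $g(S)\le\sum_{i\in S}\beta_i\le\pack_S$ for all $S$. In particular,
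\[
\beta_i\ge0,\qquad R_i+\beta_i\ge\enc_i,\qquad \sum_{i\in S}(R_i+C_i+\beta_i)\ge\cov_S .
\]
For $\gamma>0$ take $K_i=\lfloor2^{nC_i}\rfloor$, $M_i=\lfloor2^{n(R_i+2\gamma)}\rfloor$ and $N_i=\lfloor2^{n\max\{\beta_i-\gamma,0\}}\rfloor$. By (F4), for every fixed $\eta$ these satisfy \eqref{eq:enc}--\eqref{eq:pack} for the $n$-fold test channel once $n$ is large. Now let $\gamma\to0$.
\end{proof}

\subsection{Capacity Region and Strong Converse: Asymptotic Regime}
\begin{definition}
An instrument is \emph{efficient} if $\cI_w=V_w(\cdot)V_w^\dagger$ for every $w$. It is an \emph{efficient feedback instrument} if also $V_w^\dagger V_{w'}=0$ for $w\ne w'$.
\end{definition}
The second condition says that the Tx can read the outcome from her own output. It holds for projective measurements with their usual post-measurement states. For any other efficient instrument, including a rank-one POVM, it amounts to replacing $V_w$ by $V_w\otimes|w\rangle$. This is feedback simulation in the sense of \cite{WHBH}. Given $W_i$, the state of $F_iB_i$ is pure, so for these instruments
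\[
h_i=H(B_i)_{\sigma_i}-H(A_i)_\rho .
\]

\begin{definition}
The state $\rho^{\ul AC}$ is \emph{locally visible} if, for each $i$, the map $O\mapsto\Tr_{\ul AC}[O\varphi]$ is injective on the operators $O$ on the support of $\rho_i$.
\end{definition}
Up to an isometry and a transpose, this map is $O\mapsto\sqrt\rho\,(O\otimes I)\sqrt\rho$. Every full-rank state is therefore locally visible.

\begin{theorem}[Capacity region]\label{thm:capacity}
Let $\cJ=\cI^{(1)}\otimes\cdots\otimes\cI^{(L)}$ be a product of efficient feedback instruments, with outcome $Y=\ul W$. Let $\rho^{\ul AC}$ be locally visible. The capacity region is the set of nonnegative $(\ul R,\ul C)$ such that
\begin{equation}\label{eq:region}
\sum_{i\in S}\big(R_i+\min\{C_i,h_i\}\big)\ge H(W_S|W_{S^c}C)_\sigma
\end{equation}
for all $S\subseteq[L]$. For each nonnegative point outside this region there is $c>0$ such that, for all large $n$, every protocol of cost $(n\ul R,n\ul C)$ has error at least $2-2^{-cn}$.
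\end{theorem}

Achievability is Corollary~\ref{cor:iid}, because here $H(W_T|Z)_\omega=0$. The converse is a special case of the next theorem.

\begin{theorem}[Exponential strong converse]\label{thm:converse}
Let $\cJ$ have the form \eqref{eq:sep} with efficient feedback instruments $\cI^{(i)}$, and let $\rho^{\ul AC}$ be locally visible. Let $S\subseteq[L]$ satisfy $H(W_S|YW_{S^c})_\omega=0$. If a nonnegative $(\ul R,\ul C)$ violates \eqref{eq:region} for this $S$, then there is $c>0$ such that, for all large $n$, every protocol of cost $(n\ul R,n\ul C)$ has error at least $2-2^{-cn}$.
\end{theorem}

\begin{proof}
We construct a test that accepts the target and rejects the simulated state, each up to an exponentially small probability.

\step{Operator bases}
Restrict each $A_i$ to the support of $\rho_i$. Put $u=\max_i\|\rho_i^{-1}\|$ and $d=\max_i\dim A_i\dim B_i$. When only one Tx is involved we often drop the index $i$.

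For each outcome $w$ of Alice$_i$, choose a basis $U_{w,0},U_{w,1},\dots$ of the operators from $A_i$ to $B_i$ that is orthonormal for $\langle U,U'\rangle=\Tr\rho_iU^\dagger U'$ and has
\[
U_{w,0}=V_w/\sqrt{p_i(w)}.
\]
Then $\|U_{w,a}\|^2\le u$. Write $v_w=U_{w,0}\varphi$, $\bphi=\varphi^{\otimes n}$ and $U_{\bw,\ba}=\bigotimes_jU_{w_j,a_j}$. For fixed $\bw$, the vectors $U_{\bw,\ba}\bphi$ are orthonormal.

Let $|\ba|$ be the number of nonzero entries of $\ba$, and put $f(\delta)=h_{\rm b}(\delta)+\delta\log(2du)$. For $\delta\le1/2$,
\begin{equation}\label{eq:count}
\#\{\ba:|\ba|\le n\delta\}\cdot(2u)^{n\delta}\le2^{nf(\delta)} .
\end{equation}

\step{Choice of constants}
Let $\kappa_i=\min\{C_i,h_i\}$. Choose $\gamma>0$ such that
\[
\bar R:=\sum_{i\in S}(R_i+\kappa_i+\gamma)\le H(W_S|W_{S^c}C)_\sigma-2\gamma .
\]
For $s\in(0,1)$ put $\alpha=1/(1-s)$. With $\widetilde Q_\alpha$ as in (F3), define
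\begin{align*}
\widetilde H&=\frac1{1-\alpha}\log\widetilde Q_\alpha(\sigma^{\ul WC}\|I^{W_S}\otimes\sigma^{W_{S^c}C}),\\
\ell_i(w)&=-\log p_i(w)+\frac1s\log\Tr\big[(v_w^{F_i})^{1-s}(\varphi^{F_i})^s\big].
\end{align*}
As $s\to0$, we have $\widetilde H\to H(W_S|W_{S^c}C)_\sigma$ and $\E\,\ell_i(W_i)\to H(W_i)-I(W_i;F_i)_{\sigma_i}=h_i$. Fix $s$ such that
\[
\widetilde H\ge\bar R+\gamma,\qquad \E\,\ell_i(W_i)\le h_i+\gamma/2\quad(i\in[L]).
\]
Let $c_0$ be the constant of Lemma~\ref{lem:visible}. Since $f(\delta)\to0$ as $\delta\to0$, we can choose $\delta_L,\delta_{L-1},\dots,\delta_1\in(0,1/2)$, in this order, so that
\begin{equation}\label{eq:deltas}
\theta:=\sum_if(\delta_i)\le\frac{s\gamma}{2(L+3+\widetilde H)},\qquad
\sum_{l<i}f(\delta_l)\le\frac{c_0\delta_i^2}2\quad(i\in[L]).
\end{equation}
None of these constants depends on $n$ or on the protocol. Put $\epsilon_i=2^{-c_0n\delta_i^2}$.

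\step{The protocol}
Take any protocol of cost $(n\ul R,n\ul C)$. Let each Alice$_i$ finish by measuring every letter of her output with a projective measurement that distinguishes the ranges of the $V_w$. Call the result $\bw_i$. On the target, these measurements return the true outcomes and cause no disturbance.

Her extended encoder has Kraus operators indexed by $z=(t,\bw,e)$, where $t=(k,m)$ and $e$ is a residual index. Multiply them by $K_i^{-1/2}$ and call the result $E_z$. Then
\begin{equation}\label{eq:kraus}
\sum_{m,\bw,e}E_z^\dagger E_z=I/K_i\qquad\text{for every }k .
\end{equation}
Expand $E_z=\sum_\ba\zeta_{z,\ba}U_{\bw,\ba}$ in the basis belonging to its own $\bw$, and set
\[
q_{i,\ba}(t,\bw)=\sum_e|\zeta_{z,\ba}|^2,\qquad
q_i(t,\bw)=\sum_\ba q_{i,\ba}(t,\bw)=\sum_e\|E_z\bphi\|^2 .
\]
So $q_i$ is the actual law of $(t_i,\bw_i)$. Let $q_i(\bw)$ be its marginal, and let $p_i(\bw)=\prod_jp_i(w_j)$. Call $\bw$ \emph{good} for Alice$_i$ if
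\[
q_i(\bw)\le2^{n\delta_i}p_i(\bw)\qquad\text{and}\qquad\sum_j\ell_i(w_j)\le n(h_i+\gamma).
\]
Under $p_i$, the first condition fails with probability at most $2^{-n\delta_i}$. The second fails with exponentially small probability by Hoeffding's inequality.

\step{The test}
Let $\Pi_{i,\bw}$ be the projectors on $X^nB_i^n$ given by Lemma~\ref{lem:visible} with $\delta=\delta_i$. For different $i$ they need not commute. To combine them, let $\Pi_{\ul\bw}$ project onto the eigenvalues at most $1$ of
\[
\sum_i\epsilon_i^{-2}(I-\Pi_{i,\bw_i}).
\]
By Markov's inequality and Lemma~\ref{lem:visible}(a), this projector fails on the target with probability at most $\sum_i\epsilon_i^2$. Its definition also gives $\|\Pi_{\ul\bw}(I-\Pi_{i,\bw_i})\|\le\epsilon_i$. Hence, for every vector $\xi$,
\begin{equation}\label{eq:joint}
\|\Pi_{\ul\bw}\xi\|\le\|\Pi_{i,\bw_i}\xi\|+\epsilon_i\|\xi\| .
\end{equation}

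By hypothesis, $W_S=g(Y,W_{S^c})$ in the target for some function $g$. The test reads $\ul\bw$ from the Txs and $\mathbf y$ from Charlie. It accepts if all $\bw_i$ are good, $\bw_S=g(\mathbf y,\bw_{S^c})$ in every letter, and the measurement of $\Pi_{\ul\bw}$ succeeds. The target is rejected with exponentially small probability, uniformly over protocols.

It remains to bound the probability $P_{\rm acc}$ of accepting the simulated state. Given $\ul t$, let $\Lambda_{\ul t,\ul\bw}$ be the POVM element on $C^n$ for the event that Charlie outputs a $\mathbf y$ with $g(\mathbf y,\bw_{S^c})=\bw_S$. Then
\begin{equation}\label{eq:povm}
\sum_{\bw_S}\Lambda_{\ul t,\ul\bw}=I .
\end{equation}
Define
\[
\sE_{i,\ba}=\sum_{z:\ \bw\text{ good}}\zeta_{z,\ba}U_{\bw,\ba}\otimes|z\rangle,\qquad
\sE_i=\sum_\ba\sE_{i,\ba},\qquad
\widetilde\sE_i=\sum_{|\ba|\le n\delta_i}\sE_{i,\ba}.
\]
By \eqref{eq:kraus}, $\|\sE_i\|\le1$. Let $\Lambda,\Pi,\Pi_i$ denote the operators above, controlled on the registers $z_1,\dots,z_L$. The operators $\Lambda$ and $\Pi$ commute, and
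\[
\sqrt{P_{\rm acc}}=\|\sqrt\Lambda\,\Pi\,\sE_1\cdots\sE_L\bphi\| .
\]

\step{Truncating the encoders}
For $|\ba|\le n\delta_i$, goodness gives
\[
\sE_{i,\ba}^\dagger\sE_{i,\ba}\le2^{n\delta_i}\bigotimes_j\sum_wp_i(w)U_{w,a_j}^\dagger U_{w,a_j}\le(2u)^{n\delta_i}I,
\]
because the $j$th factor equals $I$ if $a_j=0$ and is at most $uI$ otherwise. By \eqref{eq:count}, $\|\widetilde\sE_i\|\le2^{nf(\delta_i)}$.

The vector $\xi_i=(\sE_i-\widetilde\sE_i)\bphi$ has norm at most $1$ by orthonormality. Lemma~\ref{lem:visible}(b), applied for each $z$, gives $\|\Pi_i\xi_i\|\le\epsilon_i$. Now
\[
(\sE_1\cdots\sE_L-\widetilde\sE_1\cdots\widetilde\sE_L)\bphi
=\sum_i\Big(\prod_{l<i}\widetilde\sE_l\Big)\Big(\prod_{l>i}\sE_l\Big)\xi_i .
\]
The projector $\Pi_i$ acts only on $X^n$, $B_i^n$ and $z_i$, so it commutes with the operators of the other Txs. By \eqref{eq:joint} and \eqref{eq:deltas}, applying $\Pi$ to the $i$th summand leaves a vector of norm at most
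\[
2\epsilon_i\,2^{n\sum_{l<i}f(\delta_l)}\le2\sqrt{\epsilon_i}.
\]
Expanding each $\widetilde\sE_i$ and using \eqref{eq:count}, we obtain
\begin{equation}\label{eq:reduce}
\sqrt{P_{\rm acc}}\le2\sum_i\sqrt{\epsilon_i}+2^{n\theta}\max_{\ul\ba}\sqrt{P_{\ul\ba}},\qquad
P_{\ul\ba}=\|\sqrt\Lambda\,\sE_{1,\ba_1}\cdots\sE_{L,\ba_L}\bphi\|^2 .
\end{equation}
The maximum is over tuples with $|\ba_i|\le n\delta_i$ for all $i$. Fix such a tuple.

\step{Reduction to a source code}
Call position $j$ \emph{clean} if $a_{i,j}=0$ for all $i$. At most $n\sum_i\delta_i\le n\theta$ positions are not clean. At position $j$, with $U=\bigotimes_iU_{w_i,a_{i,j}}$, consider
\[
\Big(\prod_ip_i(w_i)\Big)\Tr_{X\ul B}[U\varphi U^\dagger].
\]
This operator equals $\sigma_{\ul w}^C$ if $j$ is clean. Otherwise it is at most $u^L\prod_ip_i(w_i)\,\rho^C$.

Let $\hat\sigma=\sum_{\ul\bw}\proj{\ul\bw}\otimes\hat\sigma_{\ul\bw}$ be the product state with factor $\sigma^{\ul WC}$ at clean positions and $\pi^{\ul W}\otimes\rho^C$ elsewhere. Since $u^{Ln\sum_i\delta_i}\le2^{Ln\theta}$,
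\begin{equation}\label{eq:source}
P_{\ul\ba}\le2^{Ln\theta}\sum_{\ul t}\ \sum_{\ul\bw\text{ good}}\ \prod_i\frac{q_{i,\ba_i}(t_i,\bw_i)}{p_i(\bw_i)}\ \Tr[\Lambda_{\ul t,\ul\bw}\hat\sigma_{\ul\bw}].
\end{equation}
Put $r_i(t|\bw)=2^{-n\delta_i}q_i(t,\bw)/p_i(\bw)$ for good $\bw$, and $r_i(t|\bw)=0$ otherwise. Then $\sum_tr_i(t|\bw)\le1$, so $r_i$ acts as a stochastic encoder of $\bw$. For good $\bw$,
\begin{equation}\label{eq:trivial}
q_{i,\ba}(t,\bw)/p_i(\bw)\le2^{n\delta_i}r_i(t|\bw).
\end{equation}

\step{Shared randomness saves at most $\kappa_i$ bits per letter}
We claim that, for good $\bw$ and $|\ba|\le n\delta_i$,
\begin{equation}\label{eq:cap}
\frac{q_{i,\ba}(t,\bw)}{p_i(\bw)}\le2\cdot2^{nf(\delta_i)}\,r_i(t|\bw)^{1-s}\Big(\frac{2^{n(\kappa_i+\gamma)}}{K_i}\Big)^s .
\end{equation}
If $\kappa_i=C_i$, this follows from \eqref{eq:trivial} and $r_i\le1\le2^{nC_i}/K_i$.

Suppose $\kappa_i=h_i$, and let $\phi=U_{\bw,\ba}\bphi=\bigotimes_j\phi_j$. For every projector $Q$ on $F_i^n$,
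\[
|\zeta_{z,\ba}|=|\langle\phi,E_z\bphi\rangle|\le\|(I-Q)\phi\|\,\|E_z\bphi\|+\|E_zQ\bphi\| .
\]
Square this, sum over $e$, and use \eqref{eq:kraus}:
\[
q_{i,\ba}(t,\bw)\le2q_i(t,\bw)\Tr[(I-Q)\phi^{F_i^n}]+2K_i^{-1}\Tr[Q\bphi^{F_i^n}].
\]
Minimizing over $Q$ with (F2) gives
\[
q_{i,\ba}(t,\bw)\le2q_i(t,\bw)^{1-s}K_i^{-s}\prod_j\Tr\big[(\phi_j^{F_i})^{1-s}(\varphi^{F_i})^s\big].
\]
If $a_j=0$, the $j$th factor is $(p_i(w_j)2^{\ell_i(w_j)})^s$. This expression is always at least $u^{-s}$, because $v_w^{F_i}$ is supported in the support of $\varphi^{F_i}$, whose nonzero eigenvalues are those of $\rho_i$. If $a_j\ne0$, the factor is at most $1$, and hence at most $u^s$ times the same expression. By goodness, the product is at most $u^{n\delta_i}p_i(\bw)^s2^{sn(h_i+\gamma)}$. Dividing by $p_i(\bw)$ and using \eqref{eq:count} proves \eqref{eq:cap}.

\step{The final estimate}
In \eqref{eq:source}, use \eqref{eq:cap} for $i\in S$ and \eqref{eq:trivial} for $i\notin S$. Write
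\begin{gather*}
r_T=\prod_{i\in T}r_i(t_i|\bw_i),\qquad \Omega=\prod_{i\in S}K_iM_i,\qquad
\hat\sigma_{\bw_{S^c}}=\sum_{\bw_S}\hat\sigma_{\ul\bw},\\
\mu=\Tr[\Lambda_{\ul t,\ul\bw}\hat\sigma_{\ul\bw}],\qquad
\nu=\Tr[\Lambda_{\ul t,\ul\bw}\hat\sigma_{\bw_{S^c}}]\ge\mu .
\end{gather*}
Omit terms with $\mu=0$. Since $M_i\le2^{nR_i}$, H\"older's inequality gives
\begin{align*}
P_{\ul\ba}&\le2^{L+(L+1)n\theta+sn\bar R}\sum_{\ul t,\ul\bw}r_{S^c}\,r_S^{1-s}\,\Omega^{-s}\mu\\
&\le2^{L+(L+1)n\theta+sn\bar R}
\Big(\sum_{\ul t,\ul\bw}\frac{r_{S^c}\,\nu}{\Omega}\Big)^s
\Big(\sum_{\ul t,\ul\bw}r_{[L]}\,\mu^\alpha\nu^{1-\alpha}\Big)^{1-s}.
\end{align*}
The first sum is at most $1$. To see this, sum over $\bw_S$ using \eqref{eq:povm}, then over $\ul t$, and finally over $\bw_{S^c}$.

By (F3) and $\sum_{\ul t}r_{[L]}\le1$, the second sum is at most $\sum_{\ul\bw}\widetilde Q_\alpha(\hat\sigma_{\ul\bw}\|\hat\sigma_{\bw_{S^c}})$. This quantity factorizes over positions. A clean position contributes $2^{-(\alpha-1)\widetilde H}$, and any other contributes $\prod_{i\in S}\sum_wp_i(w)^\alpha\le1$. Since $\widetilde H>0$ and $(\alpha-1)(1-s)=s$,
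\[
2^{2n\theta}P_{\ul\ba}\le2^{L+(L+3)n\theta+sn(\bar R-(1-\theta)\widetilde H)}\le2^{L-ns\gamma/2},
\]
where the last step uses $\widetilde H\ge\bar R+\gamma$ and \eqref{eq:deltas}.

By \eqref{eq:reduce}, $P_{\rm acc}$ is exponentially small, uniformly over protocols. The error is at least twice the difference between the two acceptance probabilities, which proves the theorem.
\end{proof}

\subsection{Examples and the Role of the Assumptions}
Let $\rho_x=(1-x)\Phi+xI/4$, where $\Phi$ is the state $(|00\rangle+|11\rangle)/\sqrt2$. It has full rank for $0<x\le1$ and is entangled for $x<2/3$.

\begin{remark}[A strict gap]\normalfont
Let two Txs share $\rho_x$ with $0<x<1$, let $C$ be trivial, and let both measure projectively in the computational basis. Then $h_1=h_2=0$. By Theorem~\ref{thm:capacity}, for every amount of shared randomness the capacity region is
\[
R_1,R_2\ge h_{\rm b}(x/2),\qquad R_1+R_2\ge1+h_{\rm b}(x/2).
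\]
Each $\cJ_y$ has a single Kraus operator, so any decomposition \eqref{eq:sep} only splits the local outcomes and has $\enc_i=1$. With $C$ trivial, the packing terms of \cite[Theorem 1]{BP} vanish at first order. The first-order region of that theorem therefore requires $R_1,R_2\ge1$.
\end{remark}

\begin{remark}[Coset codes]\normalfont
Let $L=2$ and $Y=W_1\oplus W_2$ over a finite field, with efficient feedback instruments and a locally visible state. Theorem~\ref{thm:converse} applies to both singletons and gives $R_i+\min\{C_i,h_i\}\ge H(Y|W_{3-i}C)$. For these instruments, the coset-code region stated in \cite[Theorem 2]{BP} simplifies to $R_i+\min\{C_i,h_i\}>H(Y|C)$. The two bounds meet when $I(Y;W_1|C)=I(Y;W_2|C)=0$.
\end{remark}

\begin{remark}[Each assumption is needed]\normalfont
\emph{Visibility.} Let two Txs share $\rho_x$, with trivial $C$. One measures in the computational basis and the other in the Hadamard basis. The outcomes are independent fair bits and $h_1=h_2=0$, so \eqref{eq:region} reads $R_1,R_2\ge1$. This is the capacity region for every $x>0$. At $x=0$ the reference is trivial and no communication is needed: each Tx prepares the basis state named by one shared random bit.

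For the other two assumptions, take $L=1$ and $\rho^{AC}=\rho_x$ with small $x>0$, so that $H(A|C)<0$. State merging \cite{HOW} then transfers $A$ to Charlie using only classical communication, at any rate above $I(A;X)=H(\rho_x)$. It also produces ebits at any rate below $1-H(\rho_x)$. Note that $H(\rho_x)\to0$ as $x\to0$.

\emph{Feedback.} The trine POVM with trivial $B$ is efficient, and $H(W|C)\ge\log3-1$. Charlie can perform it himself after merging. So $(R_1,C_1)=(H(\rho_x),0)$ is in the capacity region, although it violates \eqref{eq:region}.

\emph{Efficiency.} Consider the instrument that discards $A$ and writes the same fair bit in $B$ and $W$. Here $H(W|C)=1$. The parties can merge, measure their ebits, and communicate the missing random bits. So $(2H(\rho_x),0)$ is in the capacity region, although it violates \eqref{eq:region}.
\end{remark}

\appendices
\section{Useful Results}\label{app:facts}
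\begin{itemize}
\item[(F1)] \emph{Fidelity} \cite{Tom,FC}. For $O,O'\ge0$, put $d_{\rm B}(O,O')^2=\Tr O+\Tr O'-2\|\sqrt O\sqrt{O'}\|_1$. Then $d_{\rm B}$ is the least Euclidean distance between purifications, and it does not increase under channels. Its square is the supremum, over orthonormal bases, of $\sum_l(\sqrt{O_{ll}}-\sqrt{O'_{ll}})^2$. If $\varphi^{FA}$ is a pure state and $\tau^{FB}$ is any state, some channel $\cE$ from $A$ to $B$ satisfies $\|\cE(\varphi)-\tau\|_1\le2\|\varphi^F-\tau^F\|_1^{1/2}$. This last statement is Uhlmann's theorem combined with the Fuchs--van de Graaf inequalities.
\item[(F2)] \emph{Chernoff inequality} \cite{Aud}. For $O,O'\ge0$ and $s\in(0,1)$, some projector $Q$ satisfies $\Tr(I-Q)O+\Tr QO'\le\Tr O^{1-s}O'^s$.
\item[(F3)] \emph{Sandwiched R\'enyi divergence} \cite{Tom}. Let $\alpha>1$, and let the support of $O\ge0$ lie in that of $O'\ge0$. The quantity
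\[
\widetilde Q_\alpha(O\|O')=\Tr\big(O'^{\frac{1-\alpha}{2\alpha}}OO'^{\frac{1-\alpha}{2\alpha}}\big)^\alpha
\]
is additive under direct sums and multiplicative under tensor products. It is at least $(\Tr\Lambda O)^\alpha(\Tr\Lambda O')^{1-\alpha}$ for $0\le\Lambda\le I$. If $O$ is a state, $(\alpha-1)^{-1}\log\widetilde Q_\alpha\to D(O\|O')$ as $\alpha\to1$.
\item[(F4)] \emph{Equipartition and Stein's lemma} \cite{Tom}. For fixed $\epsilon\in(0,1)$ and states with $D(\tau\|\tau')<\infty$,
\[
\limsup_n\tfrac1nD_2^\epsilon(\tau^{\otimes n}\|\tau'^{\otimes n})\le D(\tau\|\tau')=\lim_n\tfrac1nD_H^\epsilon(\tau^{\otimes n}\|\tau'^{\otimes n}).
\]
\item[(F5)] \emph{Discrete separation} \cite{Frank}. Let $g\le g'$ be real set functions on $[L]$ that vanish at $\emptyset$, with $g$ supermodular and $g'$ submodular. Then some $\beta\in\mathbb R^L$ satisfies $g(S)\le\sum_{i\in S}\beta_i\le g'(S)$ for all $S$.
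\end{itemize}

\section{Testing an Encoder through the Reference}
We use the operator bases from the proof of Theorem~\ref{thm:converse}. This lemma is the only place where visibility enters.

\begin{lemma}\label{lem:visible}
Let $\rho$ be locally visible and the instruments $\cI^{(i)}$ efficient. There is $c_0>0$ such that, for all $i$, $n$ and $\delta\in(0,1)$, there are projectors $\Pi_{i,\bw}$ on $X^nB_i^n$ with the following properties.
\begin{itemize}
\item[(a)] $\sum_\bw\|(I-\Pi_{i,\bw})V_\bw\bphi\|^2\le2^{-4c_0n\delta^2}$, where $V_\bw=\bigotimes_jV_{w_j}$.
\item[(b)] $\|\Pi_{i,\bw}\xi\|\le2^{-c_0n\delta^2}\|\xi\|$ for every $\xi$ in the span of $\{U_{\bw,\ba}\bphi:|\ba|>n\delta\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar F$ be the support of $\varphi^{F_i}$, and let $\iota:\bar F\to F_i$ be the inclusion. By the Schmidt decomposition, $O\mapsto\Tr_{A_i}[O\varphi]$ is a bijection from operators on $A_i$ to operators on $\bar F$. Visibility therefore says that the partial trace from $\bar F$ to $X$ is injective. Its adjoint $G\mapsto\iota^\dagger G\iota$ is then surjective, and it remains so after tensoring with the identity map on $B_i$.

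Let $P_w=I-\proj{v_w}$ on $\bar F\otimes B_i$. Choose $G_w$ on $XB_i$ with $\iota^\dagger G_w\iota=P_w$. Taking the Hermitian part, we may assume $G_w$ is Hermitian. Let $\mathbf G=\sum_jG_{w_j}$ and $\mathbf P=\sum_jP_{w_j}$, where the $j$th terms act on the $j$th letter. Define $\Pi_{i,\bw}$ as the projector onto the eigenvalues of $\mathbf G$ that are at most $n\delta/2$.

Draw $w$ from $p_i$ and measure $G_w$ on $v_w$. The result is bounded, and it has mean zero because $P_wv_w=0$. Hoeffding's inequality for $n$ independent repetitions gives (a) for small enough $c_0$.

For (b), the operator $e^{xP_w}\iota^\dagger e^{-2xG_w}\iota e^{xP_w}$ equals $I$ at $x=0$. Its derivative there is $2P_w-2\iota^\dagger G_w\iota=0$. Hence some constant $c_1\ge1$ satisfies
\[
\|e^{-xG_w}\iota e^{xP_w}\|\le e^{c_1x^2}\qquad\text{for all $w$ and }x\in[0,1].
\]
The vector $U_{\bw,\ba}\bphi$ is an eigenvector of $\mathbf P$ with eigenvalue $|\ba|$. For $\xi$ as in (b), it follows that
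\[
\|\Pi_{i,\bw}\iota^{\otimes n}\xi\|
\le\|\Pi_{i,\bw}e^{x\mathbf G}\|\,\|e^{-x\mathbf G}\iota^{\otimes n}e^{x\mathbf P}\|\,\|e^{-x\mathbf P}\xi\|
\le e^{n(x\delta/2+c_1x^2-x\delta)}\|\xi\| .
\]
At $x=\delta/(4c_1)$ the factor is $e^{-n\delta^2/(16c_1)}$. Finally, choose $c_0$ small enough for all $i$.
\end{proof}

\section{Covering and Packing Lemmas}\label{app:covpack}
The first lemma is a form of Sen's covering bound \cite{SenCov}. We include the argument to fix the constants.

\begin{lemma}\label{lem:cover}
Let $\omega^{\ul WZ}=\sum_{\ul w}\proj{\ul w}\otimes\omega_{\ul w}$ be a state, and let $p_i$ be the law of $W_i$. Draw $w_i(1),\dots,w_i(J_i)$ from $p_i$, with all draws independent. Suppose that, for every nonempty $S\subseteq[L]$,
\[
\sum_{i\in S}\log J_i\ge D_2^\epsilon(\omega^{W_SZ}\|\pi^{W_S}\otimes\omega^Z)+2\log\tfrac1\epsilon .
\]
Then
\[
\E\Big\|\sum_{\ul j}\frac{\omega_{\ul w(\ul j)}}{\prod_iJ_i\,p_i(w_i(j_i))}-\omega^Z\Big\|_1\le(3^L+2^L-2)\epsilon .
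\]
\end{lemma}
\begin{proof}
For a function of $w_i$, let $\mathbb A_i$ denote its sample average and $\mathbb M_i$ its mean under $p_i$. Expanding $\prod_i(\mathbb M_i+(\mathbb A_i-\mathbb M_i))$ writes the difference as
\[
\sum_{S\ne\emptyset}\prod_{i\in S}(\mathbb A_i-\mathbb M_i)\Psi_S,\qquad
\Psi_S(w_S)=\frac{\sum_{w_{S^c}}\omega_{\ul w}}{\prod_{i\in S}p_i(w_i)} .
\]
For each $S$, take an optimal smoothing of $\omega^{W_SZ}$. By dephasing, it may be taken classical on $W_S$. Let $\Psi'_S$ be the corresponding function. Replacing $\Psi_S$ by $\Psi'_S$ changes each of the $2^{|S|}$ terms of the product by at most $\epsilon$ in expected trace norm.

What remains is the sample average of $\prod_{i\in S}(1-\mathbb M_i)\Psi'_S$. This function has mean zero in each argument, so its values at distinct index tuples are uncorrelated. Centering does not increase the second moment. H\"older's inequality gives $\|O\|_1\le\|(\omega^Z)^{-1/4}O(\omega^Z)^{-1/4}\|_2$ for $O$ supported in the support of $\omega^Z$. The expected trace norm of the sample average is therefore at most $(2^{D_2^\epsilon}/\prod_{i\in S}J_i)^{1/2}\le\epsilon$. Summing $(2^{|S|}+1)\epsilon$ over nonempty $S$ proves the claim.
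\end{proof}

For $b,b'\in\prod_i[N_i]$, write $b\sim_Sb'$ if they differ exactly in the coordinates of $S$.

\begin{lemma}\label{lem:pack}
Let $\tau_b\ge0$ be operators on $C$ and a further system, with marginals $\varrho_b$ on $C$. For nonempty $S$, let $0\le Q_b^S\le I$ act on $C$, and put
\[
\mathsf e_S=\sum_b\Tr(I-Q_b^S)\varrho_b,\qquad
\mathsf f_S=\sum_{b\sim_Sb'}\Tr Q_b^S\varrho_{b'} .
\]
There is an isometry $\mathsf U$ from $C$ to $C$ and an index register such that
\[
\sum_b\|\mathsf U\tau_b\mathsf U^\dagger-\tau_b\otimes\proj b\|_1
\le2\Big(\sum_b\Tr\tau_b\Big)^{1/2}\sum_{S\ne\emptyset}\big(2^{|S|+1}\sqrt{\mathsf e_S}+\sqrt{\mathsf f_S}\big).
\]
\end{lemma}
\begin{proof}
Put $\mathsf Y=\sum_b\sqrt{\varrho_b}\otimes\langle b|$, $\Gamma=\mathsf Y^\dagger\mathsf Y$ and $D=\sum_b\varrho_b\otimes\proj b$. The polar decomposition of $\mathsf Y\sqrt D$ gives an isometry $\mathsf U$ with $\Tr\mathsf U\mathsf Y\sqrt D=\|\sqrt\Gamma\sqrt D\|_1$. Therefore
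\[
\sum_b\|\mathsf U\sqrt{\varrho_b}-\sqrt{\varrho_b}\otimes|b\rangle\|_2^2=\|\mathsf U\mathsf Y-\sqrt D\|_2^2=d_{\rm B}(\Gamma,D)^2 .
\]
Purify each $\tau_b$ and apply Cauchy--Schwarz. The left side of the lemma is then at most $2(\sum_b\Tr\tau_b)^{1/2}d_{\rm B}(\Gamma,D)$. It remains to bound $d_{\rm B}(\Gamma,D)$.

Let $\Sigma=\Gamma+D$ and $G=2\int_0^\infty e^{-x\Sigma}(\Gamma-D)e^{-x\Sigma}dx$. Since $-\Sigma\le\Gamma-D\le\Sigma$, the integral converges and $\|G\|\le1$. Moreover $G\Sigma+\Sigma G=2(\Gamma-D)$. Put
\[
\chi=\Tr G(\Gamma-D)=\Tr G^2\Sigma .
\]
For Hermitian $G'$, the inequality $\Tr(G'-G)^2\Sigma\ge0$ gives $\chi\ge2\Tr G'(\Gamma-D)-\Tr G'^2\Sigma$. Optimizing over $G'$ diagonal in a given basis yields
\[
\chi\ge\sum_l\frac{(\Gamma_{ll}-D_{ll})^2}{\Gamma_{ll}+D_{ll}}\ge\sum_l\big(\sqrt{\Gamma_{ll}}-\sqrt{D_{ll}}\big)^2 ,
\]
with $0/0=0$. By (F1), $d_{\rm B}(\Gamma,D)\le\sqrt\chi$.

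Let $\Delta_T$ dephase the index coordinates in $T$. The map $\Theta_S=\Delta_{S^c}\prod_{i\in S}(\mathrm{id}-\Delta_{\{i\}})$ keeps exactly the blocks with $b\sim_Sb'$. It is a signed sum of $2^{|S|}$ maps $\Delta_T$. Define
\[
\mathsf X_S=\sum_b(I-Q_b^S)\sqrt{\varrho_b}\otimes\langle b|,\qquad
\mathsf Z_S=\sum_{b\sim_Sb'}Q_b^S\sqrt{\varrho_{b'}}\otimes|b\rangle\langle b'| .
\]
Then $\|\mathsf X_S\|_2^2\le\mathsf e_S$ and $\|\mathsf Z_S\|_2^2\le\mathsf f_S$. Comparing blocks shows that
\begin{equation}\label{eq:blocks}
\Gamma-D=\sum_{S\ne\emptyset}\big[\Theta_S(\mathsf X_S^\dagger\mathsf Y)+\sqrt D\,\mathsf Z_S\big].
\end{equation}
Cauchy--Schwarz gives $|\Tr G\sqrt D\,\mathsf Z_S|\le\sqrt{\chi\mathsf f_S}$. Together with $(\Delta_TG)^2\le\Delta_T(G^2)$, it also gives
\[
|\Tr G\Delta_T(\mathsf X_S^\dagger\mathsf Y)|\le\sqrt{\mathsf e_S}\,\|\mathsf Y\Delta_T(G)\|_2\le\sqrt{\mathsf e_S}\,\big(\Tr G^2\Delta_T\Gamma\big)^{1/2}.
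\]
Since $\Delta_TD=D$, (F1) provides purifications of $\Delta_T\Gamma$ and $D$ at distance at most $\sqrt\chi$. As $\|G\|\le1$,
\[
(\Tr G^2\Delta_T\Gamma)^{1/2}\le(\Tr G^2D)^{1/2}+\sqrt\chi\le2\sqrt\chi .
\]
Multiplying \eqref{eq:blocks} by $G$ and taking the trace now gives $\chi\le\sqrt\chi\sum_S(2^{|S|+1}\sqrt{\mathsf e_S}+\sqrt{\mathsf f_S})$. This is the required bound on $\sqrt\chi$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Winter} A. Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol. 244, 2004.
\bibitem{BP} I. Bernard and A. Padakandla, ``Distributed instrument simulation with quantum side information in the one-shot regime,'' arXiv:2109.12586.
\bibitem{WHBH} M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, ``The information-theoretic costs of simulating quantum measurements,'' \emph{J. Phys. A}, vol. 45, 2012.
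\bibitem{LWD} F. Leditzky, M. M. Wilde, and N. Datta, ``Strong converse theorems using R\'enyi entropies,'' \emph{J. Math. Phys.}, vol. 57, 2016.
\bibitem{AJW} A. Anshu, R. Jain, and N. A. Warsi, ``Convex-split and hypothesis testing approach to one-shot quantum measurement compression and randomness extraction,'' arXiv:1703.02342.
\bibitem{CPS} S. Chakraborty, A. Padakandla, and P. Sen, ``Centralised multi link measurement compression with side information,'' arXiv:2203.16157.
\bibitem{AHP} T. A. Atif, M. Heidari, and S. S. Pradhan, ``Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory,'' arXiv:1901.06788.
\bibitem{AP} T. A. Atif and S. S. Pradhan, ``Distributed quantum faithful simulation and function computation using algebraic structured measurements,'' arXiv:2101.02360.
\bibitem{Pad} A. Padakandla, ``Optimal simulation of separable quantum measurements on bipartite states via likelihood POVMs,'' \emph{IEEE Trans. Inf. Theory}, published online Oct. 2025.
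\bibitem{BP2} I. Bernard and A. Padakandla, ``Efficient one-shot simulation of network instruments and multi-party purity distillation,'' arXiv:2611.09641.
\bibitem{NSB} A. Nema, S. Sreekumar, and M. Berta, ``One-shot multiple access channel simulation,'' arXiv:2410.17198.
\bibitem{CW} P. Colomer and A. Winter, ``Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks,'' arXiv:2304.12114.
\bibitem{CGB} H.-C. Cheng, L. Gao, and M. Berta, ``Quantum broadcast channel simulation via multipartite convex splitting,'' arXiv:2304.12056.
\bibitem{SenCov} P. Sen, ``Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping,'' arXiv preprint, 2024.
\bibitem{SenJT} P. Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol. 46, 2021.
\bibitem{Wilde} M. M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955.
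\bibitem{Renner} R. Renner, ``Symmetry of large physical systems implies independence of subsystems,'' \emph{Nature Phys.}, vol. 3, 2007.
\bibitem{BT} S. Beigi and M. Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771.
\bibitem{Kuroiwa} K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,'' arXiv:2609.38328.
\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol. 269, 2007.
\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{FC} C. A. Fuchs and C. M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol. 3, 1995.
\bibitem{Aud} K. M. R. Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol. 98, 160501, 2007.
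\bibitem{Frank} A. Frank, ``An algorithm for submodular functions on graphs,'' \emph{Ann. Discrete Math.}, vol. 16, 1982.
\end{thebibliography}
\end{document}
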